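\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{step}{Step}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\kmin}{\underline{\kappa}}

\title{A Thousand Unelected Hands?\\ Bureaucratic Influence and Pandering with Many Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Do powerful bureaucrats still deter pandering when a government takes many decisions? In the model of Lodato, Mavridis, and Vaccari, a term consists of one decision, and bureaucratic influence weakens the incentive to pander. We let a term consist of many decisions, a known share of which call for the special-interest policy. Each is handled by its own single-term bureaucrat, and the voter sees only how many went each way. For any interior level of influence, equilibria in which elections remain informative have at most two limits as decisions multiply: complete pandering, and a level determined by one equation. With uniformly distributed rents, the latter level is nondecreasing in bureaucratic influence wherever it leaves elections informative. In an example, the same increase in influence ends pandering with one decision and makes it unavoidable in informative equilibria with many. In these limits, bad politicians who win re-election propose the special-interest policy only where it is appropriate, although they do not care about the state and the voter cannot see it.
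\end{abstract}

\newpage

\begin{quote}
\textit{He'll sit here, and he'll say, ``Do this! Do that!'' And nothing will happen.}
\begin{flushright}
Harry Truman on Dwight Eisenhower, quoted in Neustadt (1960).
\end{flushright}
\end{quote}

\section{Introduction}

Between two elections, a government issues thousands of instructions, and civil servants carry out only some of them. A bureaucracy that prevails one time in three can therefore be modeled in two ways. It may have a one-in-three chance of winning the dispute on which the election turns, or it may win a third of many disputes. This paper asks whether the difference matters for electoral accountability.

Lodato, Mavridis, and Vaccari (2024), henceforth LMV, take the first route. In their model, voters are suspicious of a policy that benefits special interests. Good politicians may then \emph{pander}, avoiding that policy even when it is right. A bureaucrat overrides the politician with probability $\lambda$. LMV's central finding is that a higher $\lambda$ discourages pandering, because a good politician has less to fear from a bad successor who has little power. This finding supports their case for an intermediate level of bureaucratic influence.

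We take the second route, keeping LMV's politicians and their rule for settling disagreements. A term consists of $n$ decisions, a known share of which call for each policy. Each decision has its own bureaucrat, who serves one term. The voter observes the government's \emph{record}, which is the number of decisions that went against the special interest. Like LMV, we study equilibria in which elections are informative. We obtain three results for large $n$.

First, bureaucrats almost pin down the amount of pandering. Without them, a whole range of amounts can be sustained. For every $\lambda\in(0,1)$, however small, at most two remain. One is complete pandering. The other is determined by a single equation, and it is attained whenever it deters some bad politicians from seeking re-election. If the value of office to good politicians is low enough, it is the only possibility. We use no refinement of beliefs, and we allow every re-election rule and all mixed strategies.

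Second, LMV's comparative static can be reversed. With one decision, a bureaucrat who overrides a pandering proposal removes its policy cost and its electoral benefit together. With many decisions, the voter knows what share is overridden and allows for it. Bureaucrats then absorb part of the cost of pandering and leave the electoral benefit intact. When rents are uniformly distributed, as in LMV's applications, this effect dominates theirs. The selected amount of pandering is nondecreasing in $\lambda$ wherever it leaves elections informative.

Third, bureaucrats discipline the content of policy. A bad politician who seeks re-election must grant few favors, but has no direct reason to care which ones. We show that, in the limit, she grants them only where they benefit the voter. Good bureaucrats resist misplaced proposals, and their resistance makes her record less predictable.

Our work belongs to the literature on pandering that follows Canes-Wrone, Herron, and Shotts (2001) and Maskin and Tirole (2004). Acemoglu, Egorov, and Sonin (2013) study how far an honest politician distorts a noisily observed policy to show that she is not captured. Martin and Raffler (2021) show how bureaucrats blur the attribution of outcomes. The force behind our second result is related to the bailout effect of Fox and Stephenson (2011), in which a leader postures more freely because a court may undo the damage. Our voter sees neither proposals nor overrides, and a similar effect emerges from aggregation.

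The idea that noise selects among signaling equilibria goes back to Matthews and Mirman (1983). The closest results to our first one are those of Carlsson and Dasgupta (1997) and Si and Zhou (2026), who let noise vanish in monotone games where the receiver has two actions. Si and Zhou find that only pooling and one semi-separating outcome survive. Our selection result is in the same spirit, but our game lacks their monotone structure. Bad politicians have signaling costs both above and below those of good ones, and the voter's rule need not be a threshold. In addition, the politician's action has two dimensions, and the distribution of the noise depends on both. Our third result comes from this dependence. It recalls the quotas of Jackson and Sonnenschein (2007), but there an agent spends a quota well because of her own preferences over states.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:eq} describes its informative equilibria. Section~\ref{sec:app} contains benchmarks, comparative statics, and welfare. Section~\ref{sec:end} offers final comments. The Appendix contains the proofs.

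\section{The model}\label{sec:model}

There are two periods, with an election between them. The players are a politician, a voter, and $n$ bureaucrats in each period.

\emph{States.---} Each period has $n$ decisions, and each decision has a state in $\{x,y\}$. Exactly $\rho n$ decisions have state $x$, where $\rho\in(0,1)$ is rational and $n$ ranges over the integers for which $\rho n$ is an integer. The politician observes all states, each bureaucrat observes the state of his own decision, and the voter observes none.

\emph{Policymaking.---} The politician proposes $x$ or $y$ on every decision. Each bureaucrat then makes a proposal on his decision. If the two differ, the bureaucrat's is implemented with probability $\lambda\in(0,1)$, independently across decisions.

\emph{Types.---} Politicians are good with probability $\pi\in(0,1)$, and bureaucrats with probability $\beta\in(0,1)$. Otherwise they are bad. Types are private and independent. Bureaucrats serve for one period.

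\emph{Election.---} The voter observes the record $K$, the number of first-period decisions on which $x$ is implemented. The incumbent is re-elected with probability $\nu(K)\in[0,1]$. Otherwise, a newly drawn politician takes office.

\emph{Payoffs.---} Policy payoffs are averaged over decisions, and the second period is discounted by $\delta\in(0,1]$. Implementing the wrong policy in state $s$ costs the voter $c_s>0$. A good politician bears the same costs, in or out of office. A bad politician in office earns a rent multiplied by the share of decisions on which $y$ is implemented, and she earns nothing out of office. Her first-period rent $r$ is private. Its distribution $F$ has a bounded density and support $[0,\bar r]$ or $[0,\infty)$, and its mean is $\mu_1$. Her second-period rent is drawn independently and has finite mean $\mu_2>0$. Every politician also receives $E>0$ per period in office. A good bureaucrat wants his decision to match its state, and a bad one wants it to be $y$.

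\emph{Solution concept.---} We use perfect Bayesian equilibrium and allow mixed strategies.

\subsection{Discussion of the model}

Apart from the number of decisions, we depart from LMV in three ways. First, the share of decisions in each state is fixed. Given the politician's choices, bureaucrats are thus the only source of noise in the record. Second, the voter sees only a total, and so cannot single out a few decisions as a test. Third, bureaucrats have no stake in the election. Good ones therefore propose the state, and bad ones propose $y$. This is how LMV's correcting and stand-firm bureaucracies behave when bad bureaucrats' future rents vanish. Our results do not cover bureaucrats who try to steer elections.

\section{Equilibrium analysis}\label{sec:eq}

In the second period, everyone proposes their favorite policy. The voter therefore re-elects if the record is more likely under a good incumbent than under a bad one, and replaces her if it is less likely. Re-election is worth $\delta V_g$ to a good politician and $\delta V_b$ to a bad one, where
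\[
V_g=E+(1-\lambda)(1-\pi)\rho c_x,\qquad V_b=E+(1-\beta\rho\lambda)\mu_2 .
\]

A first-period \emph{plan} is a pair $(m,h)$. The politician proposes $y$ on $m$ decisions with state $x$, proposes $x$ on $h$ decisions with state $y$, and matches the state elsewhere. Her share of $x$ proposals is $\varphi=\rho+(h-m)/n$. Let $R$ denote the plan's probability of re-election.

Each proposal of $x$ raises the probability that $x$ is implemented by $1-\lambda$. A bad politician would thus propose $x$ on a share $f$ of decisions, in return for certain re-election, if her rent is below
\[
z(f)=\frac{\delta V_b}{(1-\lambda)f}.
\]
We fix all parameters and consider sequences of equilibria along which $n\to\infty$.

\begin{definition}
A sequence of equilibria is informative if the re-election probability of good politicians exceeds that of bad politicians by an amount that is eventually bounded away from zero.
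\end{definition}

\begin{definition}\label{def:standard}
A sequence of equilibria converges to the standard $f\in[\rho,1]$ if the following limits hold in probability:
\begin{itemize}[nosep]
\item for good politicians, and for bad politicians with $r<z(f)$, we have $\varphi\to f$, $m/n\to0$, and $R\to1$;
\item for bad politicians with $r>z(f)$, we have $\varphi\to0$ and $R\to0$.
\end{itemize}
\end{definition}

Under the standard $f$, good politicians pander on a fraction $(f-\rho)/(1-\rho)$ of the decisions that call for $y$. There is no pandering if $f=\rho$, and pandering is complete if $f=1$.

Let $M(z)=\int_0^z r\,dF(r)$. Define $f^*$ as the smallest $f\in[\rho,1]$ such that
\begin{equation}\label{eq:main}
\frac{M(z(f))}{V_b}\le\frac{c_y}{V_g},
\end{equation}
and set $f^*=1$ if there is none. The left-hand side is continuous and nonincreasing in $f$, so an interior $f^*$ satisfies~\eqref{eq:main} with equality.

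\subsection{Characterization}

\begin{proposition}\label{prop:char}
Every informative sequence of equilibria has a subsequence that converges to a standard $f$. Moreover,
\begin{itemize}[nosep]
\item[i)] $f=f^*$ or $f=1$;
\item[ii)] $F(z(f))<1$;
\item[iii)] if $\delta V_g<(1-\lambda)c_y$, then $f=f^*<1$.
\end{itemize}
\end{proposition}

Part $ii)$ says that some bad politicians must be unwilling to meet the standard. For the standard $f^*$, this is the only obstacle to existence.

\begin{proposition}\label{prop:exist}
An informative sequence of equilibria converging to the standard $f^*$ exists if and only if $F(z(f^*))<1$. In particular, one always exists when rents are unbounded.
\end{proposition}

When this condition holds, $f^*$ gives the least pandering that is compatible with informative elections. We do not determine whether complete pandering is also attained when $f^*<1$ and $\delta V_g\ge(1-\lambda)c_y$.

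\subsection{Discussion of the equilibria}

To understand~\eqref{eq:main}, consider the electoral return to one more proposal of $x$. A good politician panders until this return equals her marginal cost relative to the value of office, which is proportional to $c_y/V_g$. A bad politician who seeks re-election does the same, with $r/V_b$ in place of $c_y/V_g$. One who gives up on re-election is too far from the standard to be affected by it. The average return among bad politicians is therefore proportional to $M(z(f))/V_b$.

These returns also measure how much each type would lose if the voter demanded one more $x$. If bad politicians lost more, the voter would demand it. If they lost less, the voter would demand one fewer. At an interior standard, the two returns must be equal.

This argument does not require the voter to use a threshold, and in general the voter cannot use one. Suppose that good politicians never propose $x$ on all decisions with state $y$. Under a nondecreasing and nonconstant rule, bad politicians with rents close to zero would propose $x$ everywhere. The record $K=n$ would then reveal a bad politician, and the voter would have to replace her.

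Definition~\ref{def:standard} also requires $m/n\to0$ for bad politicians who seek re-election. Consider one who proposes $y$ on a decision with state $x$, and $x$ on a decision with state $y$. Swapping the two proposals leaves her expected rent and her expected record unchanged. It also lowers the variance of the record by $2\beta\lambda(1-\lambda)$, in line with Hoeffding's (1956) comparison of independent trials. The Appendix shows that, when $h$ is large, keeping the misplaced pair is almost exactly a lottery over her number of $x$ proposals. She has chosen that number optimally, so she almost never accepts the lottery. This discipline needs good bureaucrats: with $\beta=0$ or $\lambda=0$, she would be indifferent.

\section{Applications}\label{sec:app}

\subsection{Benchmarks: one decision, and no bureaucracy}\label{sec:bench}

Suppose first that there is one decision, whose state is $x$ with probability $\rho$, and that the voter re-elects only after $x$. Pandering gives a good politician a net gain of $(1-\lambda)(\delta V_g-c_y)$. She is willing to pander if and only if $\delta V_g\ge c_y$, which is LMV's condition. It becomes harder to satisfy as $\lambda$ rises.

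Suppose instead that there are $n$ decisions and that $\lambda=0$. Take any $f\in[\rho,1]$ such that $fn$ is an integer and $(f-\rho)c_y\le\delta V_g$. Let the voter re-elect only when $K=fn$, and attribute all other records to bad politicians. Good politicians, and bad ones with $r<z(f)$, then find the plan $(0,(f-\rho)n)$ optimal. The remaining bad politicians propose only $y$. Every such $f$ is thus an equilibrium standard. By Proposition~\ref{prop:char}, an arbitrarily weak bureaucracy leaves at most two informative standards in the limit.

\subsection{Bureaucratic influence and pandering}

We now write $f^*(\lambda)$ for the standard defined by~\eqref{eq:main}.

\begin{proposition}\label{prop:cs}
\leavevmode
\begin{itemize}[nosep]
\item[i)] Let $\lambda<\lambda'$, and let $z'$ be the value of $z(f^*)$ at $\lambda'$. If $M(z)/z$ is nondecreasing on $(0,z']$, then $f^*(\lambda)\le f^*(\lambda')$. The inequality is strict if $\rho<f^*(\lambda')<1$.
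\item[ii)] If $\mu_1>c_y\left[1+(1-\beta\rho)\mu_2/E\right]$, then $f^*(\lambda)=1$ for all $\lambda$ close to one. If the opposite strict inequality holds, then $f^*(\lambda)=\rho$ for all $\lambda$ close to one.
\end{itemize}
\end{proposition}

The hypothesis of part $i)$ holds if the density of rents is nondecreasing up to $z'$. In particular, it holds for uniform rents whenever $F(z')<1$. If $F$ is uniform and $c_yV_b/V_g<\bar r/2$, then $f^*$ is the point of $[\rho,1]$ closest to
\begin{equation}\label{eq:uniform}
\frac{\delta}{1-\lambda}\sqrt{\frac{V_gV_b}{2\bar r c_y}} .
\end{equation}
LMV's effect appears in $V_g$, which falls with $\lambda$. The new effect is the factor $1/(1-\lambda)$. It dominates because office rents do not shrink with the politician's power.

For an example, set $\delta=c_x=c_y=\mu_2=1$, $\pi=\beta=\rho=1/2$, and $E=7/8$, and let $F$ be uniform on $[0,8]$. With one decision, good politicians pander for $\lambda<1/2$ and do not for $\lambda>1/2$. Both equilibria are informative, because bad politicians propose $x$ with probability $F(\delta V_b)<\rho$. With many decisions, expression~\eqref{eq:uniform} equals $\sqrt{(9-2\lambda)(15-2\lambda)}/[32(1-\lambda)]$. Pandering starts at $\lambda\approx0.31$ and is complete from $\lambda\approx0.68$. Table~\ref{tab} compares the two cases.

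\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Bureaucratic influence $\lambda$ & 0.1 & 0.3 & 0.4 & 0.6 & 0.7\\
\midrule
Pandering with one decision & 1 & 1 & 1 & 0 & 0\\
Pandering with many decisions, at $f^*$ & 0 & 0 & 0.12 & 0.62 & 1\\
Bad politicians who meet $f^*$ & 0.51 & 0.64 & 0.66 & 0.67 & 0.71\\
\bottomrule
\end{tabular}
\caption{Pandering is the frequency with which good politicians propose $x$ in state $y$. The last row is $F(z(f^*))$. It is below one, so Proposition~\ref{prop:exist} applies in every column.}
\label{tab}
\end{table}

Raising $\lambda$ from $0.3$ to $0.6$ ends pandering when there is one decision. With many decisions, it replaces a situation in which informative elections require no pandering with one in which they require it on at least $62\%$ of the relevant decisions.

\subsection{Voter's welfare}

Because Proposition~\ref{prop:char} determines where bad politicians place their proposals, it also determines welfare.

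\begin{proposition}\label{prop:welfare}
Suppose that a sequence of equilibria converges to the standard $f$, and let $\gamma=F(z(f))$. The voter's expected discounted loss converges to
\begin{align*}
L={}&(1+\delta)\rho c_x\left[\lambda(1-\beta)+(1-\lambda)(1-\pi)\right]\\
&+(1-\lambda)\left[\pi+(1-\pi)\gamma\right](f-\rho)c_y\\
&-(1-\lambda)(1-\pi)\rho c_x\left[\gamma+\delta\pi(1-\gamma)\right].
\end{align*}
If $\beta\le\pi$ and $F$ is concave on $[0,\infty)$, then $L$ is strictly larger than the loss in the equilibrium of Section~\ref{sec:bench} with $\lambda=0$ and $f=\rho$.
\end{proposition}

The first line is the loss without elections, the second is the cost of pandering, and the third is the gain from discipline and selection. Uniform and exponential rents have concave $F$. With such rents, sharing power can improve on the pandering-free equilibrium without a bureaucracy only if bureaucrats are more often good than politicians.

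\section{Concluding remarks}\label{sec:end}

The probability of winning one dispute and the share won among many disputes can have opposite effects on accountability. LMV's case for bureaucratic influence fits elections that turn on one salient decision. When voters judge a long record, they allow for the bureaucracy, and its influence can make pandering cheaper. Bureaucrats still matter in that setting. They narrow down the standard to which politicians are held, and they lead bad politicians who meet it to do so on the right decisions.

Our bureaucrats care only about the decisions before them. It remains open how the standard changes when many of them also care about who wins the election.

\appendix
\section{Appendix}

\subsection{Preliminaries}

Let $w=1-\lambda$, $\alpha=\lambda\beta$, and $p=\alpha/(\alpha+w)\in(0,1)$. Given a plan, $K$ is a sum of independent Bernoulli variables. In state $x$, the success probability is $\alpha+w$ after a proposal of $x$ and $\alpha$ after a proposal of $y$. In state $y$, these probabilities are $w$ and $0$.

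Set $a_s=wc_s/(\delta V_g)$ and $t=wr/(\delta V_b)$. After rescaling payoffs, a bad politician maximizes $R-t\varphi$, and a good politician maximizes $R-\kappa$, where
\[
\kappa=\frac{a_xm+a_yh}{n}\ \ge\ \kmin(\varphi):=a_x(\rho-\varphi)^++a_y(\varphi-\rho)^+ .
\]
Equality holds if $mh=0$. A bad politician can choose $\varphi=0$, so her optimal plans satisfy $R-t\varphi\ge0$, and hence $t\varphi\le1$. Note that $r<z(f)$ is equivalent to $t<1/f$.

Let $D(k)$ be the probability of record $k$ under a good politician minus its probability under a bad one. The voter's optimality means that
\begin{equation}\label{eq:voter}
D(k)\left[\nu(k)-\nu'\right]\ge0\quad\text{for all $k$ and all }\nu'\in[0,1].
\end{equation}
We set $\nu=0$ outside $\{0,\dots,n\}$, and write $\Delta\psi(k)=\psi(k+1)-\psi(k)$ for any function $\psi$.

Constants in $O(\cdot)$ never depend on $n$, the plan, or $\nu$. A quantity is \emph{negligible} if it is exponentially small in $n$. Let $\hat\varphi(k)=(k/n-\alpha\rho)/w$, so that $\Ex\hat\varphi(K)=\varphi$. By Hoeffding's (1963) inequality,
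\begin{equation}\label{eq:hoeff}
\Pr\left(|\hat\varphi(K)-\varphi|\ge\eta\right)\le2e^{-2nw^2\eta^2}.
\end{equation}
For each plan, define
\[
d=wn\,\Ex\Delta\nu(K),\qquad \epsilon=\left(1-R+n^{-1/2}\right)^{1/2}.
\]

\begin{lemma}\label{lem:smooth}
Fix a plan, let $n$ be large, and let $S$ be the record with at most two decisions omitted.
\begin{itemize}[nosep]
\item[i)] For $i\in\{1,2\}$ and any $\psi$, $\;|\Ex\Delta^i\psi(S)|\le O(n^{-i/2})\max_{0\le l\le i}\left(\Ex\psi(S+l)^2\right)^{1/2}$.
\item[ii)] For $l\in\{-1,0\}$, $\;n\,\Ex\Delta^2\nu(S+l)=O(\epsilon)$.
\item[iii)] Changing one proposal to $x$ raises $R$ by $(d+O(\epsilon))/n$. Changing one to $y$ lowers $R$ by $(d+O(\epsilon))/n$.
\end{itemize}
\end{lemma}

\begin{proof}
$i)$ The sum $S$ contains at least $\rho n/2-2$ variables with a common success probability $q\in\{\alpha,\alpha+w\}\subset(0,1)$. Add $i$ more such variables. Call the enlarged group $X_1,\dots,X_N$ and the enlarged sum $S^+$. For each set $T$ of $i$ indices, let $Z_T=\prod_{j\in T}(X_j-q)$. These variables are orthogonal, with
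\[
\Ex Z_T^2=[q(1-q)]^i,\qquad \Ex\left[\psi(S^+)Z_T\right]=[q(1-q)]^i\,\Ex\Delta^i\psi(S).
\]
Bessel's inequality gives $\binom Ni[q(1-q)]^i\left(\Ex\Delta^i\psi(S)\right)^2\le\Ex\psi(S^+)^2$, which implies the claim.

$ii)$ By part $i)$, shifting $S$ by one changes $\Ex\nu$ by $O(n^{-1/2})$. Since $K-S\in\{0,1,2\}$ is independent of $S$, we have $\Ex[1-\nu(S+l)]=O(\epsilon^2)$ for $|l|\le2$. Now apply part $i)$ with $i=2$ to shifts of $1-\nu$, using $(1-\nu)^2\le1-\nu$.

$iii)$ Let $S$ omit the decision concerned, and let $q$ be its success probability under the plan. The change in $R$ is $\pm w\,\Ex\Delta\nu(S)$, and $\Ex\Delta\nu(K)=\Ex\Delta\nu(S)+q\,\Ex\Delta^2\nu(S)$. Apply part $ii)$.
\end{proof}

\begin{lemma}\label{lem:align}
Consider any sequence of re-election rules.
\begin{itemize}[nosep]
\item[i)] Suppose that a sequence of plans has $R\to1$, and that each plan maximizes $R-\kappa$ among those with the same $\varphi$. Then $mh=0$ for large $n$.
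\item[ii)] For each $\eta>0$, the probability that a bad politician has an optimal plan with $m\ge1$ and $h\ge\eta n$ is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m,h\ge1$, and pick one mismatched proposal of each kind. At the point $1+\zeta$, the generating function of their contribution to $K$ is
\begin{align}
(1+\alpha\zeta)(1+w\zeta)&=[1+(\alpha+w)\zeta]+\alpha w\zeta^2\label{eq:gf1}\\
&=p(1+\alpha\zeta)+(1-2p)[1+(\alpha+w)\zeta]\notag\\
&\qquad+p[1+(\alpha+w)\zeta](1+w\zeta).\label{eq:gf2}
\end{align}

$i)$ Let $S$ omit the two decisions. By~\eqref{eq:gf1}, moving to $(m-1,h-1)$ changes $R$ by $-\alpha w\,\Ex\Delta^2\nu(S)$, which is $o(1/n)$ by Lemma~\ref{lem:smooth}. The move preserves $\varphi$ and saves $(a_x+a_y)/n$, so it is profitable for large $n$.

$ii)$ Let $U(m,h)=R-t\varphi$. By~\eqref{eq:gf2}, and because $\varphi$ is affine in $h-m$,
\[
U(m,h)=pU(m,h-1)+(1-2p)U(m-1,h-1)+pU(m-1,h).
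\]
Induction on $h$ yields
\begin{align*}
U(m,h)={}&pU(m-1,h)+(1-p)^2\sum_{i=1}^hp^{i-1}U(m-1,h-i)\\
&+p^h\left[U(m,0)-pU(m-1,0)\right].
\end{align*}
Suppose that $(m,h)$ is optimal. Then $U(m,h)\ge0$, so the second term is at most $(1-p)U(m,h)$. Also $t\le1/\varphi\le n$, so the last bracket is at most $1+t/n\le2$. Therefore
\[
0\le U(m,h)-U(m-1,h)=R(m,h)-R(m-1,h)+\frac tn\le2p^{h-1}.
\]
This confines $t$ to an interval of length $2np^{h-1}$. There are at most $n^2$ such plans, and $t$ has a bounded density. The probability in question is thus $O(n^3p^{\eta n})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:char}}

To reuse the argument for Proposition~\ref{prop:exist}, we allow good politicians to be restricted to plans with $\varphi\in I=[f_-,f_+]$, where $0\le f_-<f_+\le1$ and $f_+>\rho$. The actual game has $I=[0,1]$. Steps~\ref{s:limit}--\ref{s:margin} apply to any informative sequence of equilibria of such a game.

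Pass to a subsequence along which four objects converge:
\begin{itemize}[nosep]
\item the good politician's payoff $R-\kappa$, to a number $u$;
\item the law of her $(\varphi,R)$, weakly, to a law $G$;
\item the law of the bad politician's $(t,\varphi,R)$, weakly, to a law $B$;
\item the set of pairs $(\varphi,R)$ of all plans, in Hausdorff distance, to a compact set $\Lambda$.
\end{itemize}
Let $R^*(\varphi)=\max\{R:(\varphi,R)\in\Lambda\}$. Every point in the support of $G$ or $B$ is a limit of optimal choices. Hence, $B$-almost surely, $(\varphi,R)$ maximizes $R-t\varphi$ on $\Lambda$, and so $R=R^*(\varphi)$. On the support of $G$ we have $R\le R^*(\varphi)$ and, by Lemma~\ref{lem:align},
\begin{equation}\label{eq:u}
u\le R-\kmin(\varphi),\quad\text{with equality if }R=1.
\end{equation}

\bigskip\noindent\textbf{The voter.}

\begin{step}\label{s:limit}
Let $g$ and $b$ be the densities of the $\varphi$-marginals of $G$ and $B$ with respect to their sum. Let $\tilde R(\varphi)$ be the conditional mean of $R$ under $G$. By~\eqref{eq:voter}, $\nu D\ge0$ and $(1-\nu)D\le0$. Multiply these inequalities by any bounded, continuous, nonnegative function of $\hat\varphi(k)$, sum over $k$, and take limits using~\eqref{eq:hoeff}. We obtain, almost everywhere,
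\[
\tilde Rg\ge R^*b,\qquad(1-\tilde R)g\le(1-R^*)b.
\]
Because $\tilde R\le R^*$, three conclusions follow. Where $g>b$, we have $\tilde R=1$. Where $R^*>0$, we have $g\ge b$. Finally, $R=R^*(\varphi)$ holds $G$-almost surely. The sequence is informative, so the set $H=\{g>b\}$ has positive measure.
\end{step}

\begin{step}\label{s:f}
Let $f=\min\{\varphi:R^*(\varphi)=1\}$, which exists by Step~\ref{s:limit} and compactness. Under $B$, we have $\varphi\le f$ almost surely. Moreover $f>0$, since otherwise all bad politicians would be re-elected in the limit.

As $t\to0$, the maximizers of $R-t\varphi$ on $\Lambda$ converge to $(f,1)$. Every neighborhood of $(f,1)$ thus has positive probability under $B$, and by Step~\ref{s:limit} also under $G$. It follows that $f\in I$ and $u=1-\kmin(f)$.

By~\eqref{eq:u}, almost every $\varphi\in H$ satisfies $\kmin(\varphi)=\kmin(f)$ and $\varphi\ge f$. If $f<\rho$, this leaves $f$ and at most one other point, which exceeds $\rho$. If $f\ge\rho$, it leaves only $f$, and then
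\begin{equation}\label{eq:excess}
G(\varphi=f)>B(\varphi=f).
\end{equation}
\end{step}

\bigskip\noindent\textbf{Good politicians.}

\begin{step}\label{s:single}
We show that $G(\varphi<f)=0$. If $f\le\rho$, this follows from~\eqref{eq:u}. So let $f>\rho$, and suppose that the good politician has optimal plans whose shares $\varphi'_n$ converge to some $\varphi'<f$. Fix
\[
\max\{\varphi',\rho\}<\varphi_0<\varphi_1<\varphi_2<f.
\]
Among her optimal plans with $\varphi>\varphi_2$, take one with the largest $R$. Denote its pair by $(\varphi_n^+,R_n^+)$, and let $e_n=1-R^+_n$.

First, $e_n$ is not too small. This plan has $h\ge1$, and lowering $h$ by one is feasible. Let $S$ omit the decision concerned. Optimality gives $w\,\Ex\Delta\nu(S)\ge a_y/n$. That decision results in $y$ with probability $\lambda$, so
\[
e_n\ge\lambda\,\Ex[1-\nu(S)]\ge\frac{\lambda a_y}{wn}.
\]

Second, outside an event of negligible probability, a bad politician who chooses $\varphi\ge\varphi_0$ has $R\ge R_n^+$. If $\varphi\ge\varphi_n^+$, this follows from her optimality. Consider then $\varphi_0\le\varphi<\varphi_n^+$. By Lemma~\ref{lem:align}, we may suppose that $m=0$. Her plan is then available to the good politician at cost $a_y(\varphi-\rho)$. For any optimal pair $(\varphi'',R'')$ of the good politician, we thus have
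\[
R-a_y\varphi\le R''-a_y\varphi'',\qquad R-t\varphi\ge R''-t\varphi'',
\]
and so
\begin{equation}\label{eq:cross}
(a_y-t)(\varphi-\varphi'')\ge0.
\end{equation}
Taking $\varphi''=\varphi_n'$ and $\varphi''=\varphi_n^+$ gives $t=a_y$, which has probability zero.

Now sum $(1-\nu)D\le0$ over the records with $\hat\varphi(k)\ge\varphi_1$. By~\eqref{eq:hoeff}, up to a negligible error,
\[
e_n\Pr(\varphi>\varphi_2\mid\text{good})\le e_n\Pr(\varphi\ge\varphi_0\mid\text{bad}).
\]
Divide by $e_n$ and take limits to get $G(\varphi>\varphi_2)\le B(\varphi\ge\varphi_0)$. Letting $\varphi_0\uparrow f$ contradicts~\eqref{eq:excess}.
\end{step}

\bigskip\noindent\textbf{Bad politicians.}

\begin{step}\label{s:bad}
Below $f$ we now have $g=0$. By Step~\ref{s:limit}, a bad politician with $\varphi<f$ has $R=0$, and she therefore chooses $\varphi=0$. So $B$ puts all its weight on $(\varphi,R)=(0,0)$ and $(f,1)$. The first point has positive weight because the sequence is informative. Types with $t<1/f$ choose $(f,1)$, and types with $t>1/f$ choose $(0,0)$. In particular, $F(z(f))<1$.

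Above $f$ we have $b=0$, so any weight that $G$ puts there lies in $H$. By Steps~\ref{s:limit}--\ref{s:single}, $G$ has an atom at $(f,1)$. If $f\ge\rho$, this atom has weight one. If $f<\rho$, any remaining weight lies above $\rho$.
\end{step}

\bigskip\noindent\textbf{The standard.}

\begin{step}\label{s:margin}
Let $\tau=\Ex[t\,\mathbf 1\{t<1/f\}]>0$. Condition~\eqref{eq:main} is equivalent to $\tau\le a_y$. We prove two claims:
\begin{itemize}[nosep]
\item[(a)] if $f<f_+$, then $f\ge\rho$ and $\tau\le a_y$;
\item[(b)] if $\max\{\rho,f_-\}<f<1$, then $\tau\ge a_y$.
\end{itemize}
In both cases $0<f<1$. Take a compact interval $J\subset(0,1)$ with $f$ in its interior, small enough to exclude each of $\rho$, $f_-$, and $f_+$ that differs from $f$. Let $\chi_0:\mathbb R\to[0,1]$ be Lipschitz, equal to one near $f$, and supported in the interior of $J$. Set $\chi(k)=\chi_0(\hat\varphi(k))$. For each plan and $i\in\{0,1\}$, define
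\[
d_i=wn\,\Ex\left[\chi(K)\Delta\nu(K-i)\right].
\]
Apply~\eqref{eq:voter} with $\nu'=\nu(k+1)$ and with $\nu'=\nu(k-1)$, multiply by $\chi(k)$, and sum. Averaging over each type's plans, we obtain
\begin{equation}\label{eq:shift}
\Ex[d_0\mid\text{good}]\le\Ex[d_0\mid\text{bad}],\qquad
\Ex[d_1\mid\text{good}]\ge\Ex[d_1\mid\text{bad}].
\end{equation}

We next compare $d_i$ with $d$. If $\varphi\notin J$, then $d_i$ is negligible by~\eqref{eq:hoeff}. If $\varphi$ is in a small fixed neighborhood of $f$, then $d_i=d+O(\epsilon)$ by~\eqref{eq:hoeff} and Lemma~\ref{lem:smooth}$ii)$. For every plan,
\begin{equation}\label{eq:cut}
d_i=\chi_0(\varphi)\,d+O(1).
\end{equation}
To see this, let $\psi(k)=\chi(k)-\chi_0(\varphi)$. Then $\psi(k)=O(|k-\Ex K|/n)$ and $\Delta\psi=O(1/n)$. Moreover,
\[
\psi(k)\Delta\nu(k-i)=\Delta\left[\psi(\cdot)\nu(\cdot-i)\right](k)-\nu(k+1-i)\Delta\psi(k).
\]
Both terms have expectation $O(1/n)$ at $k=K$, the first by Lemma~\ref{lem:smooth}$i)$ and $\operatorname{Var}K\le n$. Together with Lemma~\ref{lem:smooth}$ii)$, this proves~\eqref{eq:cut}.

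By Step~\ref{s:bad}, the weight that either type puts on plans with $\varphi\in J$ concentrates at $(f,1)$, where $\epsilon\to0$. A bad politician with $\varphi\in J$ can add or remove an $x$. Hence $d=t+O(\epsilon)$ by Lemma~\ref{lem:smooth}$iii)$, and $t\le1/\min J$. The $d_i$ are thus uniformly bounded for bad politicians, and $\Ex[d_i\mid\text{bad}]\to\tau$.

In case (a), a good politician with $\varphi\in J$ can add an $x$. If $f<\rho$, she has $m\ge1$, so $d\le-a_x+O(\epsilon)$. Then $\limsup\Ex[d_1\mid\text{good}]<0<\tau$, which contradicts~\eqref{eq:shift}. So $f\ge\rho$. Adding an $x$ costs at most $a_y/n$, so $d\le a_y+O(\epsilon)$, and~\eqref{eq:shift} gives $\tau\le\limsup\Ex[d_1\mid\text{good}]\le a_y$.

In case (b), a good politician with $\varphi\in J$ can lower $h$ by one, so $d\ge a_y-O(\epsilon)$. Then~\eqref{eq:shift} gives $a_y\le\liminf\Ex[d_0\mid\text{good}]\le\tau$.
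\end{step}

\begin{step}\label{s:end}
Suppose that $f^*\in I$, as is true in the actual game. If $f<f^*$, claim (a) contradicts the definition of $f^*$. If $f^*<f<1$, then $z(f)<z(f^*)$ and $F(z(f))<1$. Since $F$ has full support, $M(z(f))<M(z(f^*))$. Thus $\tau<a_y$, which contradicts claim (b). Hence $f\in\{f^*,1\}$.

Step~\ref{s:bad} gives the limits of $\varphi$ and $R$ in Definition~\ref{def:standard}. For good politicians, and for bad ones with $r<z(f)$, Lemma~\ref{lem:align} gives $\min\{m,h\}/n\to0$ in probability. Since $(h-m)/n\to f-\rho\ge0$, we get $m/n\to0$. This proves convergence to the standard $f$, and parts $i)$ and $ii)$.

For part $iii)$, let $I=[0,1]$. The hypothesis says that $a_y>1$. Suppose that $f=1$, and repeat Step~\ref{s:single} with $\max\{1/a_y,\rho\}<\varphi_0$. There, the plans $\varphi_n'$ served only to ensure feasibility, which is now automatic, and to show that $t\le a_y$. Now $t\le1/\varphi_0<a_y$ holds directly, so~\eqref{eq:cross} with $\varphi''=\varphi_n^+$ rules out $\varphi_0\le\varphi<\varphi_n^+$. We reach the same contradiction with~\eqref{eq:excess}. \qed
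\end{step}

\subsection{Proof of Proposition~\ref{prop:exist}}

Necessity follows from Proposition~\ref{prop:char}$ii)$. For sufficiency, choose $f_-\in(0,f^*)$ with $F(z(f_-))<1$. Choose $f_+\in(f^*,1)$ if $f^*<1$, and set $f_+=1$ otherwise. Restrict good politicians to $I=[f_-,f_+]$.

\begin{step}
The restricted game has an equilibrium for every large $n$. Apply Kakutani's theorem to $\nu$ and the two types' distributions over plans. The voter and the good politician maximize linear functions on compact convex sets. The distributions generated by the bad politician's best replies form the subdifferential of the convex function $(R_\sigma)_\sigma\mapsto\Ex\max_\sigma(R_\sigma-t\varphi_\sigma)$, where $\sigma$ ranges over plans. This correspondence has nonempty convex values and a closed graph. At records of probability zero, let the voter keep the prior, so that any $\nu(k)$ is optimal.

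These equilibria form an informative sequence. Indeed, pick $f_0\in(0,f_-)$ with $F(z(f_0))<1$. With a fixed positive probability, a bad politician has $t>1/f_0$ and chooses $\varphi<f_0$. Good politicians choose $\varphi\ge f_-$. By~\eqref{eq:voter}, the gap in re-election probabilities is $\sum_kD(k)^+$, and by~\eqref{eq:hoeff} it is bounded away from zero. By Step~\ref{s:end} and the choice of $f_+$, every subsequence has a further subsequence that converges to the standard $f^*$. So the whole sequence does.
\end{step}

\begin{step}
It remains to show that the restriction does not bind for large $n$. Otherwise, take a subsequence along which the good politician has a profitable deviation outside $I$, and define $\Lambda$ and $u$ as before. Bad politicians with $t$ slightly above $1/f^*$ obtain zero in the limit. Hence $R\le\varphi/f^*$ on $\Lambda$. The good politician's limiting payoff from plans with share $\varphi$ is thus at most
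\[
\Phi(\varphi)=\min\{1,\varphi/f^*\}-\kmin(\varphi),
\]
and $\Phi(f^*)=u$. The function $\Phi$ is strictly increasing on $[0,\rho]$ and strictly decreasing on $[f^*,1]$. If $f^*>\rho$, the definition of $f^*$ gives $z(f^*)>M(z(f^*))\ge c_yV_b/V_g$. This means that $1/f^*>a_y$, so $\Phi$ is also strictly increasing on $[\rho,f^*]$. Outside $I$, therefore, $\Phi$ is bounded away from $u$ from below, a contradiction. \qed
\end{step}

\subsection{Proof of Proposition~\ref{prop:cs}}

Define
\[
v_g=\frac{V_g}{1-\lambda}=\frac{E}{1-\lambda}+(1-\pi)\rho c_x,\qquad
v_b=\frac{V_b}{1-\lambda}=\frac{E+(1-\beta\rho)\mu_2}{1-\lambda}+\beta\rho\mu_2 .
\]
Both are strictly increasing in $\lambda$. Condition~\eqref{eq:main} can be written as
\[
\frac{M(z)}{z}\le\frac{c_yf}{\delta v_g},\qquad\text{where }z=\frac{\delta v_b}{f}.
\]

$i)$ There is nothing to prove if $f^*(\lambda')=1$. Otherwise, the condition holds at $\lambda'$ with $f=f^*(\lambda')$. Keep this $f$ and lower $\lambda'$ to $\lambda$. Then $z$ falls below $z'$, so the left-hand side weakly falls, while the right-hand side strictly rises. The condition now holds strictly. Hence $f^*(\lambda)\le f$, and by continuity $f^*(\lambda)<f$ if $f>\rho$.

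$ii)$ As $\lambda\to1$, we have $M(z(f))\to\mu_1$ uniformly in $f\in[\rho,1]$, and $c_yV_b/V_g\to c_y[1+(1-\beta\rho)\mu_2/E]$. Under the first inequality, \eqref{eq:main} eventually fails for all $f$. Under the second, it eventually holds at $f=\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:welfare}}

The outcome of each decision is distributed as if the bureaucrat chose it with probability $\lambda$ and the politician chose it otherwise. The bureaucrats' choices cost $\lambda(1-\beta)\rho c_x$ per period.

In the limit, the first-period politician meets the standard with probability $\pi+(1-\pi)\gamma$. Since $m/n\to0$, her choices then cost $(1-\lambda)(f-\rho)c_y$. Otherwise she proposes only $y$, at a cost of $(1-\lambda)\rho c_x$. The second-period politician is bad with probability $(1-\pi)[1-\pi(1-\gamma)]$, and her choices then cost $(1-\lambda)\rho c_x$. Discounting and adding gives $L$. The same formula holds for the benchmark with $\lambda=0$ and $f=\rho$, where $\gamma$ equals $\gamma_0=F(\delta(E+\mu_2)/\rho)$.

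If $\beta\le\pi$, the first two lines of $L$ are at least as large as in the benchmark. Since $F$ is concave and $F(0)=0$,
\[
(1-\lambda)\gamma=(1-\lambda)F\!\left(\frac{\delta V_b}{(1-\lambda)f}\right)\le F\!\left(\frac{\delta V_b}{f}\right)\le\gamma_0 .
\]
Hence $(1-\lambda)[\delta\pi+(1-\delta\pi)\gamma]<\delta\pi+(1-\delta\pi)\gamma_0$, and the gain in the third line is strictly smaller than in the benchmark. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acemoglu, D., Egorov, G., \& Sonin, K. (2013). A political theory of populism. \emph{Quarterly Journal of Economics}, 128(2), 771--805.
\item Canes-Wrone, B., Herron, M. C., \& Shotts, K. W. (2001). Leadership and pandering: A theory of executive policymaking. \emph{American Journal of Political Science}, 45(3), 532--550.
\item Carlsson, H., \& Dasgupta, S. (1997). Noise-proof equilibria in two-action signaling games. \emph{Journal of Economic Theory}, 77(2), 432--460.
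\item Fox, J., \& Stephenson, M. C. (2011). Judicial review as a response to political posturing. \emph{American Political Science Review}, 105(2), 397--414.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27(3), 713--721.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 13--30.
\item Jackson, M. O., \& Sonnenschein, H. F. (2007). Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75(1), 241--257.
\item Lodato, S., Mavridis, C., \& Vaccari, F. (2024). The unelected hand? Bureaucratic influence and electoral accountability. arXiv:2402.17526.
\item Martin, L., \& Raffler, P. J. (2021). Fault lines: The effects of bureaucratic power on electoral accountability. \emph{American Journal of Political Science}, 65(1), 210--224.
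\item Maskin, E., \& Tirole, J. (2004). The politician and the judge: Accountability in government. \emph{American Economic Review}, 94(4), 1034--1054.
\item Matthews, S. A., \& Mirman, L. J. (1983). Equilibrium limit pricing: The effects of private information and stochastic demand. \emph{Econometrica}, 51(4), 981--996.
\item Neustadt, R. E. (1960). \emph{Presidential power: The politics of leadership}. Wiley.
\item Si, S., \& Zhou, Y. (2026). Pitfall of precision in noisy signaling. arXiv:2605.13039.
\end{list}

\end{document}
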